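# A Gram Matrix Proof of the One-Shot Secrecy Rate Region of the Quantum Multiple Access Wiretap Channel

Claude

*Autonomous unpublished manuscript*

***Abstract—*** In this paper, we give an elementary proof of the one-shot secrecy rate region stated by Aghaee and Akhbari for the finite-dimensional two-user classical-quantum multiple access wiretap channel (CQ-MA-WTC). The difficult step is simultaneous decoding. We split the Gram matrix of the codeword states by error type and use each hypothesis test only on its own part. No tilting, joint typicality lemma or multiple hypothesis test is needed. A few lines give the region with decoding term $9\sqrt\epsilon$ in place of the stated $49\sqrt\epsilon$. The region was also stated with decoding term $\epsilon+2\delta$. We show that this version is false, prove it with $3\epsilon+2\delta$, and show that the factor 3 is optimal. With time sharing, the leakage terms must be evaluated at the worst retained value of the time-sharing variable.

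***Keywords—*** *Multiple Access Channel; Wiretap Channel; Simultaneous Decoding; Gram Matrix*

## I. INTRODUCTION

The capacity region of the classical-quantum multiple access channel was found by Winter [1], and the study of quantum wiretap channels began in [2] and [3]. In [4], Aghaee and Akhbari state a one-shot achievable region for the combination of the two models. It appears there as Corollary 1, with an error of order $\sqrt\epsilon$, and as Theorem 1, with an error linear in $\epsilon$.

Any proof must establish confidentiality and reliability. For confidentiality, [4] uses the successive covering lemma of Chakraborty, Nema and Sen [5]. Sen later obtained a pentagonal secrecy region by telescoping [6].

Reliability is harder. The receiver can mistake the first message, the second, or both. The rate constraints supply one test for each event, and these tests need not commute. In [7], Sen combines them into one test by tilting subspaces in an enlarged space and perturbing the channel. The simplest proof of this kind of bound known to us is Wilde's [8]. It attaches auxiliary labels to the output states, builds tilted subspaces, estimates their span, applies Cheng's trace inequality, and removes the labels. In [9], Kubo and Nagaoka decode directly from a test against a linear combination of the three alternatives, but for three separate tests they rely on [7]. They also report that they could verify Sen's bound only with the constant 240 in place of 49.

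In this paper, the three tests are never intersected. The error of the pretty good measurement is bounded by the trace norm of the off-diagonal part of a Gram matrix. That part is a sum of three terms, one for each error event, and the triangle inequality takes the place of the classical union bound. A refinement of the same splitting gives the optimal linear error term. All the lemmas we use are proved below.

Several ingredients come from earlier work. The Gram matrix form of the pretty good measurement appears in [10]. Smoothing each term of an inclusion–exclusion sum separately is the telescoping method of [11], [12] and [6], where it is applied to decoupling and covering. We apply it to decoding. In the refinement, the sorting and truncation of eigenvectors follow Li [13] (see also [14]). Other standard steps are credited where they occur.

Section II collects the definitions and Section III describes the channel. Section IV states the results, and Section V discusses them. The proofs of the results are in the Appendix.

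## II. PRELIMINARIES

Alphabets are finite, Hilbert spaces are finite-dimensional, and logarithms are binary. Inverses are taken on supports. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms, and use $\|AB\|_1\le\|A\|_2\|B\|_2$. The only property of the purified distance $P$ that we need is $\frac12\|\rho-\sigma\|_1\le P(\rho,\sigma)$, which also holds under the convention of [4].

**Definition 1:** *(One-shot mutual informations)* For a state $\rho_{UV}$,

$$I_H^\epsilon(U:V):=-\log\min\{\operatorname{Tr}T(\rho_U\otimes\rho_V):\ 0\le T\le I,\ \operatorname{Tr}T\rho_{UV}\ge1-\epsilon\}.$$

The smooth max mutual information $I_{max}^\eta(U:V)$ is the least $J$ such that $\rho'\le2^J\rho_U\otimes\rho_V$ for some state $\rho'$ with $P(\rho',\rho_{UV})\le\eta$. Taking traces shows that $J\ge0$.

**Definition 2:** *(Conditional versions)* Let $Q$ be classical, with distribution $p_Q$ and conditional states $\rho^q$. Then

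$$I_H^\epsilon(U:V|Q):=\max_{p'}\min_{q\in\operatorname{supp}p'}I_H^\epsilon(U:V)_{\rho^q},$$

$$I_{max}^\eta(U:V|Q):=\min_{p'}\max_{q\in\operatorname{supp}p'}I_{max}^\eta(U:V)_{\rho^q},$$

where $p'$ ranges over the distributions within purified distance $\epsilon$, respectively $\eta$, of $p_Q$. In [4], the second quantity is printed with max and min interchanged. Remark 3 explains why the order above is needed.

**Definition 3:** *(Error types)* Two distinct indices $l=(l_1,l_2)$ and $l'=(l_1',l_2')$ have *type* $S$ if they differ exactly in the coordinates in $S$. Throughout, $S$ runs over the nonempty subsets of $\{1,2\}$, written $1$, $2$ and $12$. On matrices with blocks indexed by $(l,l')$, the map $\mathcal P_S$ keeps the blocks of type $S$ and sets the others to zero. Similarly, $\Delta_j$ keeps the blocks with $l_j=l_j'$, and $\Delta:=\Delta_1\Delta_2$ keeps the diagonal blocks.

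**Fact 1:** We have $\mathrm{id}-\Delta=\sum_S\mathcal P_S$, and

$$\mathcal P_1=\Delta_2-\Delta,\qquad\mathcal P_2=\Delta_1-\Delta,\qquad\mathcal P_{12}=\mathrm{id}-\Delta_1-\Delta_2+\Delta.\tag{1}$$

The maps $\Delta_1,\Delta_2,\Delta$ are pinchings, hence averages of unitary conjugations. They preserve positivity and trace, and do not increase the trace norm. Therefore $\|\mathcal P_S(C)\|_1\le2^{|S|}\|C\|_1$ for every matrix $C$.

**Fact 2:** *(Powers–Størmer inequality [15])* If $G,D\ge0$, then $\|\sqrt G-\sqrt D\|_2^2\le\|G-D\|_1$.

*Proof:* If $e$ is a unit eigenvector of $\sqrt G-\sqrt D$ with eigenvalue $h$, then $|\langle e|G-D|e\rangle|=|h|\,\langle e|\sqrt G+\sqrt D|e\rangle\ge h^2$. Sum over an orthonormal eigenbasis. ∎

**Lemma 1:** *(Single-user covering) Let $\rho_{XV}=\sum_xp(x)|x\rangle\langle x|\otimes\rho_x$ and $J=I_{max}^\eta(X:V)$. If $x_1,\dots,x_K$ are independent samples from $p$, then*

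$$\mathbb E\Big\|\frac1K\sum_k\rho_{x_k}-\rho_V\Big\|_1\le4\eta+\sqrt{2^J/K}.$$

*Proof:* This is the standard second-moment argument. Dephasing $X$ in the optimal $\rho'$ gives a state $\sum_xp(x)|x\rangle\langle x|\otimes\omega_x$ with $0\le\omega_x\le2^J\rho_V$ and $\mathbb E\|\omega_x-\rho_x\|_1\le2\eta$. Replacing $\rho_x$ by $\omega_x$ in the sample average and in its mean costs at most $4\eta$. What remains is $H=\frac1K\sum_k(\omega_{x_k}-\mathbb E\omega_x)$. Its terms are independent and centered, so

$$\mathbb E\|H\|_1^2\le\mathbb E\|\rho_V^{-1/2}H\|_2^2\le\frac1K\mathbb E\operatorname{Tr}\omega_x\rho_V^{-1}\omega_x\le\frac{2^J}K.$$

The last step uses $\sqrt{\omega_x}\rho_V^{-1}\sqrt{\omega_x}\le2^JI$ and $\mathbb E\operatorname{Tr}\omega_x=1$. ∎

## III. CHANNEL MODEL

A CQ-MA-WTC maps a pair of classical inputs $x=(x_1,x_2)$ to a state $\rho_x^{YZ}$. The receiver holds $Y$ and the eavesdropper holds $Z$. Sender $j$ has a uniform message $m_j$ with $M_j=\lceil2^{R_j}\rceil$ values. She draws a private uniform junk index $k_j$ with $K_j$ values and transmits $x_j(m_j,k_j)$. The codebooks are public.

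Let $\omega^m_{\hat MZ}$ be the joint state of the receiver's estimate and the eavesdropper's system when $m=(m_1,m_2)$ is sent. As in [4, Eq. (11)], one quantity measures both reliability and secrecy:

$$\mathrm{err}:=\min_{\tilde\rho_Z}\frac1{M_1M_2}\sum_m\frac12\big\|\omega^m_{\hat MZ}-|m\rangle\langle m|\otimes\tilde\rho_Z\big\|_1.$$

Let $p_e$ be the average probability that $\hat M\ne m$. Since $\frac12\|\omega^m_{\hat MZ}-|m\rangle\langle m|\otimes\omega_Z^m\|_1$ equals the error probability for $m$, every state $\tilde\rho_Z$ satisfies

$$p_e\le\mathrm{err}\le p_e+\frac1{M_1M_2}\sum_m\frac12\|\omega_Z^m-\tilde\rho_Z\|_1.\tag{2}$$

Information quantities are evaluated on the state

$$\sum_{q,x_1,x_2}p(q)p(x_1|q)p(x_2|q)\,|q,x_1,x_2\rangle\langle q,x_1,x_2|\otimes\rho_x^{YZ}.\tag{3}$$

*Random codebooks:* Suppose that $Q$ is constant. A random $L_1\times L_2$ codebook consists of independent symbols $x_j(l_j)\sim p(x_j)$, for $1\le l_j\le L_j$. We write

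$$x(l)=(x_1(l_1),x_2(l_2)),\qquad\rho_l=\rho^Y_{x(l)},\qquad L_S=\prod_{j\in S}L_j,\qquad L=L_1L_2.$$

Let $\sigma_x^S$ be the average of $\rho_x^Y$ over the inputs in $S$, with any other input held fixed. If $l,l'$ have type $S$, then

$$\mathbb E[\rho_{l'}\mid x(l)]=\sigma^S_{x(l)}=\sigma^S_{x(l')}.\tag{4}$$

Put $\beta_S:=2^{-I_H^\epsilon(X_S:X_{S^c}Y)}$. The diagonal blocks of an optimal test in Definition 1 are operators $0\le T_x^S\le I$ on $Y$ with

$$\mathbb E_x\operatorname{Tr}(I-T_x^S)\rho_x^Y\le\epsilon,\qquad\mathbb E_x\operatorname{Tr}T_x^S\sigma_x^S=\beta_S.\tag{5}$$

## IV. MAIN RESULTS

Fix a state (3), $\epsilon\in(0,1)$ and $0<\epsilon'<\delta'$. Put

$$\eta=\delta'-\epsilon',\qquad\kappa=\log\frac3{\epsilon'^3}-\frac14\log\delta'.$$

Let $\mathcal R(c)$ be the set of pairs $R_1,R_2\ge0$ such that

$$\begin{aligned}
R_1&\le I_H^\epsilon(X_1:X_2Y|Q)-I_{max}^\eta(X_1:Z|Q)-\kappa-c,\\
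R_2&\le I_H^\epsilon(X_2:X_1Y|Q)-I_{max}^\eta(X_2:ZX_1|Q)-\kappa-c,\\
R_1+R_2&\le I_H^\epsilon(X_1X_2:Y|Q)-I_{max}^\eta(X_1:Z|Q)-I_{max}^\eta(X_2:ZX_1|Q)-2\kappa-c.
\end{aligned}$$

These are the inequalities of [4], with their unspecified $\mathcal O(1)$ terms equal to zero. The next two statements carry the same numbers as their counterparts there.

***Corollary 1:*** *(Square-root form) For every rate pair in $\mathcal R(2-\log\epsilon)$, there is a code with*

$$\mathrm{err}\le9\sqrt\epsilon+20\delta'^{1/8}.$$

*Proof:* See Appendix A. The statement also follows from Theorem 1 with $\delta=\epsilon$, but the direct proof is shorter.

*Sketch of proof:* Reliability follows from Facts 1 and 2, applied to the Gram matrix of the codeword states. Secrecy follows from two uses of Lemma 1.

***Theorem 1:*** *(Linear form) Let $0<\delta\le\epsilon$. For every rate pair in $\mathcal R\big(\log\frac{4\epsilon}{\delta^2}\big)$, there is a code with*

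$$\mathrm{err}\le3\epsilon+2\delta+20\delta'^{1/8}.$$

*Proof:* See Appendix B.

*Sketch of proof:* We use the signs in (1) to bound the Gram matrix of a larger codebook in the operator order. This bound yields one projector for each codeword pair. The code is a random part of the larger codebook.

**Remark 1:** Neither statement assumes commuting outputs or shared randomness. Theorem 1 of [4] is printed with $\delta'<\epsilon'$, which makes $\eta$ negative, so we use the range given in Corollary 1 of [4]. It is also printed with $\epsilon$ where we have $3\epsilon$. The next theorem shows that this change is unavoidable.

***Theorem 2:*** *(The factor 3 is optimal) Fix $0<\delta\le\epsilon<1/3$ and $0<\epsilon'<\delta'$. For all large $n$, there are a classical channel, an input distribution with constant $Q$, and a rate pair in $\mathcal R\big(\log\frac{4\epsilon}{\delta^2}\big)$ at which every code has $p_e\ge3\epsilon(1-2^{-n})$. This holds even with shared randomness.*

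*Proof:* See Appendix C.

Since $\delta$ and $\delta'$ can be arbitrarily small, Theorem 1 fails with any coefficient of $\epsilon$ below 3.

## V. DISCUSSION

We proved the CQ-MA-WTC region of [4] with a better constant in its square-root form and with the optimal coefficient in its linear form. The part to compare with [7] and [8] is Lemma 2 below. It applies the ordinary pretty good measurement to the unmodified output states, and needs only Facts 1 and 2 and the Cauchy–Schwarz inequality. Each test appears in a separate trace norm, so the angles between the tests play no role. Lemma 3 is longer, and it recovers the term $3\epsilon$ of the classical union bound. Its proof uses the sign pattern in (1), and we claim it only for two senders. The auxiliary point-to-point and broadcast results of [4] are not considered here.

## APPENDIX

### *Appendix A: (Proof of Corollary 1)*

**Lemma 2:** *(Simultaneous decoding) Let $Q$ be constant. For a random $L_1\times L_2$ codebook, the pretty good measurement identifies a uniform index $l$ with expected error probability at most*

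$$8\sqrt\epsilon+\sum_S\sqrt{L_S\beta_S}.$$

*Proof:* Let $A=[\sqrt{\rho_l}]_l$ be a block row, and put $G=A^\dagger A$ and $D=\Delta G=\bigoplus_l\rho_l$. Then $\|A\|_2^2=\|\sqrt D\|_2^2=L$.

The measurement has elements $\Sigma^{-1/2}\rho_l\Sigma^{-1/2}$, where $\Sigma=AA^\dagger$. Since $\sqrt G=A^\dagger\Sigma^{-1/2}A$, the probability of decoding $l$ as $l'$ is $\|(\sqrt G)_{l'l}\|_2^2$. As $\sqrt D$ is block diagonal, the average error probability $e$ satisfies

$$Le\le\|\sqrt G-\sqrt D\|_2^2\le\|G-D\|_1\le\sum_S\|\mathcal P_SG\|_1.\tag{6}$$

Fix $S$ and write $T_l=T^S_{x(l)}$. For the block rows $C=[(I-T_l)\sqrt{\rho_l}]_l$ and $T=[T_l]_l$, we have

$$G=C^\dagger A+\sqrt D\,T^\dagger A.$$

The map $\mathcal P_S$ commutes with multiplication by the block diagonal matrix $\sqrt D$. Hence, by Fact 1,

$$\|\mathcal P_SG\|_1\le\sqrt L\,\Big(2^{|S|}\|C\|_2+\|\mathcal P_S(T^\dagger A)\|_2\Big).\tag{7}$$

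From (4), (5) and $0\le T_l\le I$,

$$\mathbb E\|C\|_2^2\le L\epsilon,\qquad\mathbb E\|\mathcal P_S(T^\dagger A)\|_2^2=\sum_{(l,l')\text{ of type }S}\mathbb E\operatorname{Tr}T_l^2\rho_{l'}\le LL_S\beta_S.$$

Substitute (7) into (6), take expectations using Jensen's inequality, and note that $\sum_S2^{|S|}=8$. ∎

**Remark 2:** For $k$ independent senders, $\mathcal P_S=\prod_{j\in S}(\mathrm{id}-\Delta_j)\prod_{j\notin S}\Delta_j$. The same proof gives Lemma 2 with $3^k-1$ in place of 8.

We now construct the wiretap code. The next three steps serve both Corollary 1 and Theorem 1. Put $t=\delta'^{1/8}$. We may assume $3\epsilon+20t<1$, since otherwise both claimed bounds are at least 1.

*Time sharing:* The region involves five conditional quantities. The optimal distributions $p'$ in Definition 2 omit sets of values $q$ whose probabilities are at most $\epsilon,\epsilon,\epsilon,\eta,\eta$. Since $3\epsilon+2\eta<1$, some $q$ with $p(q)>0$ belongs to all five supports. At this $q$, each $I_H^\epsilon$ is at least its conditional version, and each $I_{max}^\eta$ is at most its conditional version. We fix this $q$, and so may assume that $Q$ is constant.

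*Codebook generation:* Let $J_1=I_{max}^\eta(X_1:Z)$ and $J_2=I_{max}^\eta(X_2:ZX_1)$. Put

$$K_j=\lceil2^{J_j}t^{-2}\rceil,\qquad L_j=M_jK_j,\qquad\lambda=\lceil t^{-4}\rceil.$$

Draw a random $L_1\times L_2$ codebook, with $l_j=(m_j,k_j)$. The factor $\lambda$ is needed only in Appendix B. Since $2^\kappa\ge3t^{-26}$ and $t<1/20$,

$$\lambda L_j\le8t^{-6}\,2^{R_j+J_j}\le\tfrac14\,2^{R_j+J_j+\kappa}.$$

Thus, for a rate pair in $\mathcal R(c)$,

$$\lambda^{|S|}L_S\beta_S\le2^{-c}/4\quad\text{for every }S.\tag{8}$$

*Secrecy:* We treat the senders in succession, as in [5]. Fix $m$ and suppress it in the codewords. Let $\rho^Z_{x_1}$ be the average of $\rho^Z_{x_1x_2}$ over $x_2$. Then

$$\|\omega_Z^m-\rho_Z\|_1\le\Big\|\frac1{K_1}\sum_{k_1}\rho^Z_{x_1(k_1)}-\rho_Z\Big\|_1+\frac1{K_1}\sum_{k_1}\Big\|\frac1{K_2}\sum_{k_2}\rho^Z_{x_1(k_1)x_2(k_2)}-\rho^Z_{x_1(k_1)}\Big\|_1.$$

The expectation of the first term is the quantity in Lemma 1 for $(X,V)=(X_1,Z)$. The expectation of the second is that quantity for $(X,V)=(X_2,ZX_1)$, because $X_1$ is classical and independent of $X_2$. Hence

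$$\mathbb E\,\tfrac12\|\omega_Z^m-\rho_Z\|_1\le4\eta+t\le5t.\tag{9}$$

*Conclusion:* For $c=2-\log\epsilon$, (8) gives $L_S\beta_S\le\epsilon/16$. The receiver decodes $l$ and discards the junk indices. Lemma 2 gives $\mathbb E\,p_e\le9\sqrt\epsilon$. By (2) and (9), $\mathbb E\,\mathrm{err}\le9\sqrt\epsilon+5t$, and some codebook does at least as well as the average. ∎

### *Appendix B: (Proof of Theorem 1)*

**Lemma 3:** *Let $Q$ be constant and let $\lambda$ be a positive integer. For a random $L_1\times L_2$ codebook, the best measurement identifies a uniform index $l$ with expected error probability at most $\mu+6\lambda^{-1/4}$, where*

$$\mu:=\sum_S\Big(\sqrt\epsilon+\sqrt{\lambda^{|S|}L_S\beta_S}\Big)^2.$$

*Proof:* Draw a random $\lambda L_1\times\lambda L_2$ codebook. It has $L'=\lambda^2L$ indices $l$. Put $\tau_x^S=\lambda^{|S|}L_S\sigma_x^S$.

*Step 1: Splitting the Gram matrix.* Fix an orthonormal eigenbasis of each $\rho_x^Y$ in advance. List the eigenpairs $(r_i,v_i)$ of all $L'$ states together, with $r_1\ge r_2\ge\cdots$, and let $l(i)$ be the index to which the $i$-th pair belongs. Let $A$ have the columns $a_i=\sqrt{r_i}\,v_i$, grouped into blocks $A_l$ according to $l(i)$. Then $A_lA_l^\dagger=\rho_l$, and $G=A^\dagger A$ has $D:=\Delta G=\operatorname{diag}(r_i)$.

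Let $\Theta_i^S$ be the spectral projector of $\tau^S_{x(l(i))}$ onto the eigenvalues greater than $r_i$. Let $N^S\ge0$ be the Gram matrix of the vectors $\Theta_i^Sa_i$.

Suppose that $i<i'$ and that $l(i),l(i')$ have type $S$. By (4), $\Theta_i^S$ and $\Theta_{i'}^S$ are spectral projectors of the same operator. Since $r_i\ge r_{i'}$, their product is $\Theta_i^S$. Therefore

$$G_{ii'}-N^S_{ii'}=\sqrt{r_i}\,F_{ii'},\qquad F_{ii'}:=\langle v_i|I-\Theta_i^S|a_{i'}\rangle.$$

Set $F_{ii'}=0$ if $i\ge i'$ or $l(i)=l(i')$. Then

$$G=D+\sum_S\mathcal P_SN^S+\sqrt DF+F^\dagger\sqrt D.$$

Drop the negative terms in (1), and use $\sqrt DF+F^\dagger\sqrt D\le D+F^\dagger F$. This gives

$$G\le B+N,\qquad B:=2D+\Delta N^{12},\qquad N:=\Delta_2N^1+\Delta_1N^2+N^{12}+F^\dagger F.\tag{10}$$

Here $B=\bigoplus_lB_l$ is block diagonal, and $\operatorname{Tr}B\le3L'$.

We next bound $\operatorname{Tr}N=\sum_S\operatorname{Tr}N^S+\|F\|_2^2$. The contribution of row $i$ and type $S$ is at most

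$$r_i\langle v_i|\Theta_i^S|v_i\rangle+\sum_{l':\,(l(i),l')\text{ of type }S}\langle v_i|(I-\Theta_i^S)\rho_{l'}(I-\Theta_i^S)|v_i\rangle.$$

This bound no longer involves the ordering, so we may sum it over each $l$ and each eigenpair of $\rho_l$. Conditioned on $x(l)$, the sum of the states $\rho_{l'}$ has expectation at most $\tau^S_{x(l)}$, by (4). Hence

$$\frac{\mathbb E\operatorname{Tr}N}{L'}\le\sum_S\mathbb E_x\sum_{(r,v),(s,u)}\min(r,s)\,|\langle u|v\rangle|^2,\tag{11}$$

where $(r,v)$ and $(s,u)$ run over orthonormal eigenpairs of $\rho_x^Y$ and $\tau_x^S$, respectively. Following the argument of Nussbaum and Szkoła [16], we insert the test:

$$\sqrt{\min(r,s)}\,|\langle u|v\rangle|\le\sqrt r\,|\langle u|I-T_x^S|v\rangle|+\sqrt s\,|\langle u|T_x^S|v\rangle|.$$

By (5), the two terms on the right have expected sums of squares at most $\epsilon$ and $\lambda^{|S|}L_S\beta_S$. Minkowski's inequality and (11) give

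$$\mathbb E\operatorname{Tr}N\le L'\mu.\tag{12}$$

*Step 2: The projectors.* We factor $A$ as in Douglas's lemma [17]. By (10), $\|Az\|^2\le\|\sqrt Bz\|^2+\|\sqrt Nz\|^2$ for every vector $z$. So $(\sqrt Bz,\sqrt Nz)\mapsto Az$ is a well-defined contraction. Extending it by zero on the orthogonal complement of its domain gives

$$A=W\sqrt B+W'\sqrt N$$

with contractions $W=[W_l]_l$ and $W'$.

Put $\theta=\lambda^{-1/2}$, and let $\Pi_l$ be the spectral projector of $W_lW_l^\dagger$ onto the eigenvalues greater than $\theta$. Then

$$\sum_l\Pi_l\le WW^\dagger/\theta\le I/\theta.\tag{13}$$

Also, $\|(I-\Pi_l)W_l\sqrt{B_l}\|_2^2\le\theta\operatorname{Tr}B_l$. Let $\alpha=\frac1{L'}\sum_l\operatorname{Tr}(I-\Pi_l)\rho_l$. The triangle inequality for the block row $[(I-\Pi_l)A_l]_l$ gives $\sqrt\alpha\le\sqrt{3\theta}+\sqrt{\operatorname{Tr}N/L'}$. Since $\alpha\le1$, it follows that $\alpha\le\operatorname{Tr}N/L'+2\sqrt{3\theta}$. By (12),

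$$\mathbb E\alpha\le\mu+2\sqrt{3\theta}.\tag{14}$$

*Step 3: Decoding.* Independently for each sender, choose a uniformly random list of $L_j$ distinct indices among the $\lambda L_j$ available. The chosen symbols form a random $L_1\times L_2$ codebook. The transmitted index $l$ is uniform among all $L'$ indices.

Given $l$ and the large codebook, an index $l'$ with $l_j'\ne l_j$ is chosen with probability at most $(L_j-1)/(\lambda L_j-1)\le1/\lambda$. So by (13),

$$\gamma:=\sum_{\text{chosen }l'\ne l}\operatorname{Tr}\Pi_{l'}\rho_l\quad\text{satisfies}\quad\mathbb E\gamma\le\frac1{\lambda\theta}=\theta.$$

The receiver measures the chosen projectors $\Pi_{(1)},\Pi_{(2)},\dots$ in turn and stops at the first acceptance. We analyze this as in [18]. Put $\psi_0=\sqrt{\rho_l}$ and $\psi_k=(I-\Pi_{(k)})\psi_{k-1}$. Then

$$\psi_0-\psi_k=\Pi_{(k)}\psi_0+(I-\Pi_{(k)})(\psi_0-\psi_{k-1}),$$

and the two summands are orthogonal. If $k$ projectors precede $\Pi_l$, induction gives $\|\psi_0-\psi_k\|_2^2\le\gamma$. The success probability is therefore

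$$\|\Pi_l\psi_k\|_2^2\ge\operatorname{Tr}\Pi_l\rho_l-2\sqrt\gamma.$$

By (14), the expected error is at most $\mu+(2\sqrt3+2)\sqrt\theta\le\mu+6\lambda^{-1/4}$. The best measurement for the chosen codebook does at least as well. ∎

To prove Theorem 1, use the codebook of Appendix A with $c=\log(4\epsilon/\delta^2)$, and decode by Lemma 3. By (8) and $\delta\le\epsilon$,

$$\mu\le3\Big(\sqrt\epsilon+\frac\delta{4\sqrt\epsilon}\Big)^2\le3\epsilon+\frac{27}{16}\delta.$$

Also $6\lambda^{-1/4}\le6t$. Thus (2) and (9) give $\mathbb E\,\mathrm{err}\le3\epsilon+2\delta+11t$, and some codebook meets this bound. ∎

### *Appendix C: (Proof of Theorem 2)*

Let $X_1,X_2$ be uniform strings of $5n$ bits, and let $Z$ be trivial. The output $Y$ consists of a random flag, independent of the inputs, together with the data in the table.

| Flag | Probability | Data |
|---|---|---|
| $1$ | $\epsilon$ | $x_2$ |
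| $2$ | $\epsilon$ | $x_1$ |
| $12$ | $\epsilon$ | the first $3n$ bits of $x_1\oplus x_2$ |
| $0$ | $1-3\epsilon$ | $(x_1,x_2)$ |

For each $S$, consider the test that rejects on flag $S$ and otherwise accepts exactly when the data agree with $(x_1,x_2)$. It rejects the true distribution with probability $\epsilon$. These tests show that $\beta_1,\beta_2\le2^{-3n}$ and $\beta_{12}\le2^{-5n}$. Both max mutual informations vanish. Hence $(2n,2n)$ lies in the region for all large $n$.

Now take any code with these rates. On flag $1$, the output is independent of $m_1$, so decoding succeeds with probability at most $2^{-2n}$. Flag $2$ is symmetric. On flag $12$, there are $2^{3n}$ outputs for $2^{4n}$ equally likely message pairs, so decoding succeeds with probability at most $2^{-n}$. Thus $p_e\ge3\epsilon(1-2^{-n})$. The argument applies to each value of any shared randomness. ∎

**Remark 3:** The order of max and min in Definition 2 is also needed. Let $u_1,u_2$ be $n$-bit strings and $q\in\{1,2\}$, all uniform and independent. Take $x_1=(q,u_1)$, $x_2=u_2$, $Y=(u_1,u_2)$ and $Z=u_q$. Each leakage term vanishes at one value of $q$. For small $\eta$, the order printed in [4] therefore makes both terms zero and allows $R_1+R_2=2n-\mathcal O(1)$. However, $H(Y|Z)\le n+1$ for every code. Fano's inequality and the continuity of conditional entropy then give $(1-2\,\mathrm{err})(R_1+R_2)\le n+\mathcal O(1)$. For large $n$, this excludes such rates at any fixed error below $1/4$.
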